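# Secret Keys Against Bounded Quantum Memory From Channels With Zero Secret-Key Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a bound on the eavesdropper's quantum memory enlarges the set of channels over which key distribution is possible. Our channels act in dimension $d=4^k$. They consist of an explicit dephasing map with a sufficiently small constant parameter $\varepsilon$, followed by depolarizing noise that spares the signal with probability $p$.

For $p\le d^{-3/4}/10$, an eavesdropper with unlimited quantum memory defeats every protocol without a pre-shared secret. This includes protocols with quantum computation, adaptive channel uses and two-way public communication. She guesses Alice's key bit with at most four times Bob's error probability.

For $d\ge C$ and $p\ge C/d$, where $C$ depends only on $\varepsilon$, a prepare-and-measure protocol turns $n$ signals into $\Omega(n)$ key bits. The key is secure against all attacks that retain at most $\gamma n$ qubits when the public discussion begins. The rate and $\gamma>0$ depend on $d$, $p$ and $\varepsilon$.

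Both conditions on $p$ are optimal up to factors that depend only on $\varepsilon$. For these channels, the noise thresholds of the two models thus differ by a factor of order $d^{1/4}$.

## 1 Introduction

In quantum key distribution (QKD), all channel noise has to be attributed to the eavesdropper, Eve. Beyond some noise level, she can learn so much that Alice and Bob cannot agree on a secret. One hopes to push this level further by making a realistic assumption about her technology.

Damgård, Fehr, Renner, Salvail and Schaffner [1] proposed to assume that Eve's quantum memory is bounded. With their uncertainty relation, they raised the error rate tolerated by the six-state protocol from 13% to 17%. They also asked how much noise could be tolerated with systems of higher dimension.

That comparison concerns protocols with one-way post-processing. If Alice and Bob may use any protocol, the advantage in tolerated noise disappears for qubit channels, and for depolarizing channels of any dimension. Such a channel either distributes distillable entanglement [2, 3], which gives a key in both models, or it breaks entanglement, in which case a measure-and-resend attack succeeds in both [4]. This leaves a basic question about the model. *Can a memory bound make a channel useful that no protocol could otherwise use?*

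We prove that it can, and we determine both noise thresholds for an explicit family of channels. The channel $\mathcal N_p$ acts on basis states $|x\rangle$, with $x$ ranging over $d$ values. With probability $1-\varepsilon$ its environment learns $x$. Otherwise the environment receives a short quantum fingerprint of $x$. The signal then passes through depolarizing noise of visibility $p$.

Any two fingerprints are nearly orthogonal. If Eve stores a fingerprint, she can therefore tell apart whichever two values Alice and Bob later single out. If she must measure at once, she confuses a constant fraction of all pairs. This suggests a protocol against bounded memory. The harder task is to exclude *every* protocol against unbounded memory, and for this we prove the following.

**Guessing Relation (informal):** *Let $\varepsilon$ be sufficiently small and $p\le d^{-3/4}/10$. Suppose that Alice and Bob obtain bits $X_A,X_B$ by local measurements on any number of copies of the Choi state of $\mathcal N_p$. Then the holder of the purification can produce a guess $X_E$ with*
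$$\Pr[X_E\ne X_A]\le 4\Pr[X_B\ne X_A].$$
*The same holds after any local postselection.*

**Application I: Unbounded Eavesdroppers.** The relation applies to each public transcript separately. It follows that the two-way secret-key capacity of $\mathcal N_p$ is zero in this range. In Sect. 4 we also show that the capacity is positive for $p\ge 2d^{-3/4}/\varepsilon$.

**Application II: Quantum-Memory-Bounded Eavesdroppers.** In Sect. 5 we give a protocol in which the honest players need no quantum memory. It works for $p\ge C/d$, whereas the channel breaks entanglement for $p\le1/(d+1)$. Together the two applications give our main result.

**Noise Thresholds With and Without a Memory Bound:** *For every sufficiently small $\varepsilon>0$ there is a $C$ such that the following holds in all dimensions $d=4^k\ge C$.*

| Eve's quantum memory after $n$ signals | No key if | Positive key rate if |
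|---|---|---|
| unlimited | $p\le d^{-3/4}/10$ | $p\ge 2d^{-3/4}/\varepsilon$ |
| $\gamma n$ qubits, for some $\gamma=\gamma(d,p,\varepsilon)>0$ | $p\le 1/(d+1)$ | $p\ge C/d$ |

We make no attempt to optimize constants. The separation needs a large dimension, and the rate and the value of $\gamma$ that we obtain are small.

**History and Related Work.** Gisin and Wolf [5] suggested that classical and quantum key agreement are possible from the same states. Acín, Masanes and Gisin [6] proved this for two qubits under individual attacks.

Locking is known to produce large gaps in *rate*. Christandl et al. [7] gave a state with key rate $1$ against a quantum eavesdropper and $1+\frac12\log d$ against a measuring one. Winter [8], using the relation of [1], found channels with zero private capacity and positive weak locking capacity. His capacities allow forward communication only. Like us, he uses channels whose environment receives non-orthogonal labels of a classical input. Sun, Bhatti and Elkouss [9] determined limits of classical post-processing for BB84 and six-state data, in a regime where quantum processing still gives a key.

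Any separation of our kind needs an entangled state with no distillable key. The first such state was found only recently [10], by composing two maps with positive partial transpose (PPT). Further zero-key channels and states appear in [11, 12], and classical bound information was established in [13]. The eavesdropper in [10–12] holds a purification. To our knowledge, no channel with zero two-way secret-key capacity was known to yield a key against bounded memory.

From [10, 11] we take the idea of factoring the correlation through a middle system. We do not require the factors to be PPT. Instead, we compare Eve with a fictitious observer of the middle system, in the spirit of the classical bounds of Gohari and Anantharam [14]. We also use the parallel sum of operators [15] and unitaries with random commutation signs [16]. The fingerprints are those of [17], built from a dual BCH code. The connection between norm inequalities and uncertainty relations is developed in [18]. Our sampling lemma is an exponential-error variant of the conditioning arguments in [19].

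## 2 Preliminaries

### 2.1 Notation and Terminology

Logarithms are to base 2. We write $[P]$ for the indicator of a statement $P$, and $\bar b$ for the entrywise conjugate of a vector $b$. For a $d\times d$ matrix $X$ we set
$$\hat X=\sum_{x,y}X_{xy}|xx\rangle\langle yy|,\qquad \Delta=\sum_x|xx\rangle\langle xx| .$$

In a *general protocol*, Alice and Bob start from a product state and perform finitely many steps. A step is a local quantum instrument, an authenticated public message in either direction, or a use of the channel from Alice to Bob. Their local systems may have any finite dimension, and the steps may be chosen adaptively.

In a *$q$-bounded attack* on a prepare-and-measure protocol, Eve replaces all uses of the channel by an arbitrary joint operation. Before the first public message, she must reduce her system to $q$ qubits and a classical register $Z$ of any size. Afterwards she is unrestricted.

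A protocol has *error $\delta$* against such attacks if three conditions hold:

- It aborts with probability at most $\delta$ on the honest channel.
- Under every attack, it outputs unequal keys with probability at most $\delta$.
- Under every attack, the subnormalized state of Alice's key and Eve's view, on the event of no abort, is $\delta$-close in trace distance to one in which the key is uniform and independent.

### 2.2 Privacy Amplification and Azuma's Inequality

We use privacy amplification in the form proved in [1].

**Theorem 2.1.** *Let $X,U$ be classical and let $E$ consist of $q$ qubits. Suppose that an event $\mathcal E$, determined by $(X,U)$ and of probability at least $1-\delta$, satisfies $\Pr[X=x,\mathcal E\mid U=u]\le2^{-k}$ for all $x,u$. Let $F$ be an independent two-universal hash function with $t$ output bits. Then, given $F,U,E$, the value $F(X)$ is within trace distance $\frac12 2^{-(k-q-t)/2}+2\delta$ of uniform.*

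We also use Azuma's inequality [20]. A sum of $L$ martingale differences, each bounded in modulus by $c$, exceeds $\lambda L$ with probability at most $\exp(-\lambda^2L/2c^2)$.

### 2.3 The Channels

Let $m=2^k$ with $k\ge1$, and let $d=m^2$. The *fingerprint* of $x=(x_1,x_2)\in\mathbb F_m^2$ is
$$f_x=m^{-1/2}\sum_{t\in\mathbb F_m}(-1)^{\mathrm{Tr}(x_1t+x_2t^3)}|t\rangle .$$
Let $G_{xy}=\langle f_x|f_y\rangle$. The following standard facts are verified in Appendix A.1.

**Lemma 2.2.** *The matrix $G$ is real and positive semidefinite, with $G_{xx}=1$, $G^2=mG$, and $|G_{xy}|\le2/\sqrt m$ for $x\ne y$. Every unit vector $\phi\in\mathbb C^m$ satisfies $\sum_x|\langle f_x|\phi\rangle|^4\le3$.*

With $\circ$ denoting the entrywise product, define
$$M_\varepsilon=(1-\varepsilon)\mathbb 1+\varepsilon G,\qquad \mathcal N_p(X)=p\,M_\varepsilon\circ X+(1-p)\operatorname{tr}(X)\,\mathbb 1/d .$$
The Choi state of this channel is
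$$\psi_p=(1-p)\mathbb 1/d^2+p\hat M_\varepsilon/d .$$

## 3 The Guessing Relation

We begin with a criterion that concerns a single copy of a state and implies the relation for any number of copies.

Let $\rho=VV^\dagger$, where $V:E\to\mathbb C^d\otimes\mathbb C^d$. The space $E$ purifies $\rho$. For positive operators $A,B$ on $(\mathbb C^d)^{\otimes n}$, put
$$e(A,B)=(V^{\otimes n})^\dagger(A\otimes B)V^{\otimes n},\qquad P(A,B)=\operatorname{tr}e(A,B).$$
Up to transposition, $e(A,B)$ is Eve's unnormalized state when Alice and Bob observe the effects $A$ and $B$.

Let $\mathcal A$ be a finite-dimensional $C^*$-algebra with a positive trace $\tau$. Let $(R_{ux})$ and $(S_{ty})$ be positive $d\times d$ matrices over $\mathcal A$, and let $\kappa$ be a linear map from $\mathcal A$ to the operators on $E$. Write
$$R(a)=\sum_{u,x}\bar a_uR_{ux}a_x,\qquad S(b)=\sum_{t,y}b_tS_{ty}\bar b_y .$$
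The expressions
$$\begin{aligned}
\Xi(a\otimes b\otimes K)&=\tau\big(K^\dagger R(a)KS(b)\big),\\
\Theta(a\otimes b\otimes K)&=\|\kappa(K)V^\dagger|a,\bar b\rangle\|^2,\\
\Theta'(a\otimes b\otimes K)&=\|\kappa(K)^\dagger V^\dagger|a,\bar b\rangle\|^2
\end{aligned}$$
are Hermitian quadratic forms in each of $a,b,K$ separately. By polarization, they extend uniquely to Hermitian forms on $\mathbb C^d\otimes\mathbb C^d\otimes\mathcal A$. The extensions of $\Theta$ and $\Theta'$ need not be positive.

**Definition 3.1.** *These data are a* certificate *for $\rho$ if $\kappa(1)=\mathbb 1$, $\tau(R_{ux}S_{ty})=\langle u,t|\rho|x,y\rangle$ for all indices, and*
$$-\Xi\le\Theta\le\Xi,\qquad-\Xi\le\Theta'\le\Xi .$$

**Theorem 3.2.** *Suppose that $\rho$ has a certificate. For every $n$ and all positive $A_0,A_1,B_0,B_1$, there is a projective measurement $\{\Pi_0,\Pi_1\}$ on $E^{\otimes n}$ such that, with $B=B_0+B_1$,*
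$$\operatorname{tr}\Pi_1e(A_0,B)+\operatorname{tr}\Pi_0e(A_1,B)\le4\big(P(A_0,B_1)+P(A_1,B_0)\big).$$

*Proof.* As matrices, $\Theta=\Xi^{1/2}D\,\Xi^{1/2}$ for a Hermitian contraction $D$. Hence $\Theta^{\otimes n}\le\Xi^{\otimes n}$, and likewise for $\Theta'$. These tensor powers are the forms associated with the tensor powers of $R,S,\kappa,V$, for which we keep the same letters.

For $A=\sum_i|a_i\rangle\langle a_i|$ and $B=\sum_j|\bar b_j\rangle\langle\bar b_j|$, set $R[A]=\sum_iR(a_i)$ and $S[B]=\sum_jS(b_j)$. These elements are positive and linear in $A$ and $B$, and $P(A,B)=\tau(R[A]S[B])$.

For $K\in\mathcal A^{\otimes n}$ let $H(K)=\frac12(\kappa(K)+\kappa(K)^\dagger)$. Since $H(K)^2\le\frac12(\kappa(K)^\dagger\kappa(K)+\kappa(K)\kappa(K)^\dagger)$, summing over $i,j$ gives
$$\operatorname{tr}H(K)^2e(A,B)\le\tau\big(K^\dagger R[A]KS[B]\big).\tag{1}$$

Write $R_i=R[A_i]$ and
$$Q(K)=K^\dagger R_0K+(1-K)^\dagger R_1(1-K).$$
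Choose $K$ with $(R_0+R_1)K=R_1$, using the generalized inverse. For every $K'$,
$$Q(K')-Q(K)=(K'-K)^\dagger(R_0+R_1)(K'-K)\ge0 .$$
Taking $K'=1$ and $K'=0$ gives $Q(K)\le R_0$ and $Q(K)\le R_1$.

Let $H=H(K)$, so that $H(1-K)=\mathbb 1-H$. By (1),
$$\operatorname{tr}H^2e(A_0,B)+\operatorname{tr}(\mathbb 1-H)^2e(A_1,B)\le\tau(Q(K)S[B])\le\tau(R_0S[B_1])+\tau(R_1S[B_0]).$$
Finally, let $\Pi_1$ be the spectral projector of $H$ on $[\frac12,\infty)$. Then $\Pi_1\le4H^2$ and $\Pi_0\le4(\mathbb 1-H)^2$. ∎

We now construct a certificate for our channels.

**Theorem 3.3.** *There is an absolute const $\varepsilon_0>0$ such that $\psi_p$ has a certificate whenever $0<\varepsilon\le\varepsilon_0$ and $p\le d^{-3/4}/10$.*

*Proof.* Put $\theta=\sqrt\varepsilon$ and $\ell=1+4pd/(1-p)$, so that $\ell-1\le\sqrt m/2$. Let $\beta=(\ell-1)(G-\mathbb 1)$. This matrix has zero diagonal, and $|\beta_{xy}|\le1$ by Lemma 2.2. The state $\psi_p$ is proportional to
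$$\rho=4\cdot\mathbb 1+(\ell-1)\Delta+\theta^2\hat\beta ,$$
and it suffices to find a certificate for $\rho$.

*The middle system.* Let $r_x$ equal $\ell$ with probability $1/\ell$ and $0$ otherwise. For $x\ne y$, let $s_{xy}=s_{yx}$ be a random sign with mean $\beta_{xy}$. All these variables are independent.

Given $s$, consider the twisted group algebra of $\mathbb Z_8^d$ generated by unitaries $U_x$ with
$$U_x^8=1,\qquad U_xU_y=s_{xy}U_yU_x\quad(x\ne y).$$
Its standard normalized trace vanishes on every word whose vector of exponents, or *charge*, is nonzero modulo 8.

Let $\mathcal A$ consist of the functions of $(r,s)$ with values in these algebras. Let $\tau_r$ be the trace averaged over $s$, and let $\tau=\mathbb E_r\tau_r$. Set
$$w_x=\sqrt{r_x}\,U_x,\qquad\nu_x=1+r_x,\qquad\nu'_x=\nu_x-\theta r_x,$$
$$R_{ux}=[u=x]\nu'_x+\theta w_u^\dagger w_x,\qquad S_{ty}=[t=y]\nu'_y+\theta w_tw_y^\dagger .$$
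Both matrices are positive, and both have diagonal $(\nu_x)$. Define
$$\langle u,t|N_r(K)|x,y\rangle=\tau_r(R_{ux}KS_{ty}).$$

Call such an entry *diagonal* if $(u,t)=(x,y)$. Call it *special* if $u\ne x$, $t\ne y$, and at least one of $u=t$, $x=y$ holds. Call it *ordinary* otherwise.

For $K=1$, an off-diagonal entry vanishes by charge unless both $u=t$ and $x=y$. In that case it equals $\theta^2r_ur_x\beta_{ux}$. Also, $\mathbb E\nu_x\nu_y=4+(\ell-1)[x=y]$. Thus $\mathbb E_rN_r(1)=\rho$, as required.

*Eve's estimator.* Let $N^{\rm I}_r$ consist of half the diagonal part of $N_r$ and all its ordinary entries. Let $N^{\rm II}=\mathbb E_r(N_r-N_r^{\rm I})$. Put
$$\sigma_r=N_r^{\rm I}(1)=\tfrac12\operatorname{diag}(\nu)\otimes\operatorname{diag}(\nu),\qquad\sigma_*=N^{\rm II}(1).$$
The operator $\sigma_*$ equals $2$ on the kernel of $\Delta$. On the range of $\Delta$, identified with $\mathbb C^d$, it equals
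$$\Lambda\mathbb 1+\theta^2\beta=\Lambda M_{\varepsilon'},\qquad\Lambda=\frac{\ell+3}2,\quad\varepsilon'=\frac{\varepsilon(\ell-1)}{\Lambda}\le2\theta^2 .\tag{2}$$
So $\sigma_r$ and $\sigma_*$ are positive definite, and $\rho=\mathbb E_r\sigma_r+\sigma_*$.

Let $V$ be the block row with blocks $(\Pr[r]\sigma_r)^{1/2}$ and $\sigma_*^{1/2}$. Let $\kappa(K)$ be block diagonal, with blocks
$$\sigma_r^{-1/2}N_r^{\rm I}(K)\sigma_r^{-1/2}\qquad\text{and}\qquad\sigma_*^{-1/2}N^{\rm II}(K)\sigma_*^{-1/2}.$$
Then $\kappa(1)=\mathbb 1$ and $V\kappa(K)V^\dagger=\mathbb E_rN_r(K)$. Consequently, the sesquilinear forms $\Theta$ and $\Xi$ agree whenever one argument has the form $c\otimes1$ with $c\in\mathbb C^d\otimes\mathbb C^d$.

*The bounds on $\Theta$.* Write a vector as $v=\sum_{x,y}|x,y\rangle\otimes K_{xy}$. Call it *centered* if $\tau(\nu_x\nu_yK_{xy})=0$ for all $x,y$. In Appendix A.2 we prove that, for centered $v$ and all $c$,
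$$|\Theta(v)|\le\big(\tfrac12+O(\sqrt\theta)\big)\,\Xi(v),\tag{3}$$
$$|\Xi(c\otimes1,v)|\le O(\sqrt\theta)\sqrt{\Xi(c\otimes1)\,\Xi(v)},\tag{4}$$
with absolute implied constants.

Every vector can be written as $v'=v+c\otimes1$ with $v$ centered. Then $(\Xi-\Theta)(v')=(\Xi-\Theta)(v)$, and (4) gives $\Xi(v')\ge(1-O(\theta))\Xi(v)$. For sufficiently small $\theta$, (3) now yields
$$0\le(\Xi-\Theta)(v')\le2\,\Xi(v').$$

*The bounds on $\Theta'$.* Let $\iota$ be the linear map that fixes each $U_x$ and reverses products. It preserves adjoints and traces, and $\iota(R_{ux})=S_{xu}$.

Let $F$ swap the two copies of $\mathbb C^d$. Then $N_r(\iota K)=FN_r(K)^TF$. The map $X\mapsto FX^TF$ preserves the three types of entries, so the same identity holds for $N_r^{\rm I}$ and $N^{\rm II}$. Moreover, $\sigma_r$ and $\sigma_*$ are real and commute with $F$. Therefore
$$\Theta'(a\otimes b\otimes K)=\Theta(b\otimes a\otimes\iota K),\qquad\Xi(a\otimes b\otimes K)=\Xi(b\otimes a\otimes\iota K).$$
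The bounds on $\Theta'$ thus follow from those on $\Theta$. ∎

## 4 Application: Unbounded Eavesdroppers

**Theorem 4.1.** *Let $0<\varepsilon\le\varepsilon_0$ and $p\le d^{-3/4}/10$. Consider any general protocol over $\mathcal N_p$ that outputs bits $X_A,X_B$. An eavesdropper who stores the environment of each channel use can afterwards produce $X_E$ such that*
$$\Pr[X_E\ne X_A\mid\pi]\le4\Pr[X_B\ne X_A\mid\pi]$$
*for every public transcript $\pi$ of positive probability. In particular, the two-way secret-key capacity of $\mathcal N_p$ is zero.*

*Proof.* Fix a transcript with $n$ channel uses. Up to a scalar, an isometric extension of $\mathcal N_p$ can be obtained as follows. Take a purification of $\psi_p$, and project the channel input together with Alice's share onto the maximally entangled state. This projection is a completely positive map on Alice's side.

Replace each channel use in this way. Given the transcript and $X_A=i$, all of Alice's actions then compose to a positive functional on her $n$ shares, and hence to an operator $A_i\ge0$. In the same way, Bob's actions give operators $B_j\ge0$.

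Eve's unnormalized state for the outputs $(i,j)$ is $e(A_i,B_j)^T$, up to an isometry and a scalar that do not depend on $i,j$. The inequality now follows from Theorems 3.2 and 3.3.

If the two bits differ with probability at most $\delta$, and $X_A$ is $\delta'$-close to uniform given Eve's view, then $4\delta+\delta'\ge\frac12$. So not even one key bit can be generated with vanishing error. ∎

The order of magnitude of this threshold cannot be improved.

**Proposition 4.2.** *If $p\ge2d^{-3/4}/\varepsilon$, then $\psi_p$ is distillable, and hence $\mathcal N_p$ has positive two-way secret-key capacity.*

*Proof.* Since $\sum_{y\ne x}G_{xy}^2=m-1$, some pair $x\ne y$ has $|G_{xy}|\ge(m+1)^{-1/2}$. Project both sides of $\psi_p$ onto the span of $|x\rangle,|y\rangle$. The partial transpose of the result has the eigenvalue
$$(1-p)/d^2-p\varepsilon|G_{xy}|/d<0 .$$
Entangled two-qubit states are distillable [2]. ∎

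## 5 Application: Quantum-Memory-Bounded Eavesdroppers

### 5.1 An Uncertainty Relation and a Sampling Lemma

The first tool says that a state with large fingerprint coherence must spread its weight over many of the outcomes $(x,x)$.

**Lemma 5.1.** *Let $\psi$ be a state on $\mathbb C^d\otimes\mathbb C^d$ and let $\pi_x=\langle xx|\psi|xx\rangle$. Then*
$$\sum_{x,y}\min(\pi_x,\pi_y)\ge\frac{(\operatorname{tr}\psi\hat G)^4}{18\,d\,(\operatorname{tr}\psi\Delta)^3},$$
*where the right-hand side is read as zero if $\operatorname{tr}\psi\Delta=0$.*

*Proof.* Write the matrix with entries $\langle xx|\psi|yy\rangle$ as $\sum_ku_ku_k^\dagger$. By Hölder's inequality and Lemma 2.2,
$$u^\dagger Gu=\max_{\|\phi\|=1}\Big|\sum_x\bar u_x\langle f_x|\phi\rangle\Big|^2\le\sqrt3\,\|u\|_{4/3}^2\le\sqrt3\,\|u\|_1\|u\|_2 .$$
Summing over $k$ gives $(\operatorname{tr}\psi\hat G)^2\le3\operatorname{tr}(\psi\Delta)\sum_k\|u_k\|_1^2$. Two applications of Cauchy–Schwarz give
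$$\sum_k\|u_k\|_1^2\le\sum_{x,y}\sqrt{\pi_x\pi_y}\le\Big(2d\operatorname{tr}(\psi\Delta)\sum_{x,y}\min(\pi_x,\pi_y)\Big)^{1/2}.$$
Combining the two bounds proves the claim. ∎

The second tool deals with entanglement between different signals. It says that a sparse random sample behaves as if the signals were independent. The proof is in Appendix A.3.

**Lemma 5.2.** *Let $\mathcal Q$ be a convex set of distributions on a finite alphabet that contains a distribution of full support. For every $g>0$ there are $C',g'>0$ such that the following holds for all sufficiently large $L$ and all $n\ge C'L$.*

*Let $W_1,\dots,W_n$ be random variables such that the law of each $W_i$, given the values of any set of the others, lies in $\mathcal Q$. Let $\Omega$ be a set of length-$L$ sequences of pairs (index, value). Suppose that, for all $Q_1,\dots,Q_n\in\mathcal Q$, a sequence of $L$ independent pairs $(i,w)$ with $i$ uniform and $w\sim Q_i$ lies in $\Omega$ with probability at most $2^{-gL}$.*

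*Then, for independent uniform indices $i_1,\dots,i_L$,*
$$\Pr\big[(i_t,W_{i_t})_{t\le L}\in\Omega\big]\le2^{-g'L}.$$

### 5.2 The Protocol

Let $\mathsf M$ be the following measurement. With probability $\frac12$ it measures in the computational basis, and otherwise it applies a fixed informationally complete POVM. Its outcome records which option was used.

Put $h=\varepsilon^4p/(1600d)$. The constants $\eta$ and $C'$ are fixed in the proof below, and $L=\lfloor n/C'\rfloor$.

1. *Preparation.* Alice prepares each of $n$ signals as if she had applied $\mathsf M$ to half of a maximally entangled pair. Bob applies $\mathsf M$ on arrival. For each signal, Alice also privately draws a fair label, "test" or "key", and a uniform ordered pair $x\ne y$.
2. *Sifting.* Alice announces $L$ independent uniform positions, together with their labels and pairs. At test samples, both players reveal their outcomes. At key samples, each says whether his or her outcome was $x$ or $y$ in the computational basis. The sample is *accepted* if both say yes. Reading $x,y$ as $0,1$, and writing $0$ at all other samples, they obtain strings $X,X'\in\{0,1\}^L$.
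3. *Testing.* They abort unless there are at least $L/4$ test samples, the empirical distribution of these is $\eta$-close to the honest one, and at most $pL/d$ samples were accepted.
4. *Error correction.* Alice sends a two-universal hash of $X$ with $\lfloor hL/8\rfloor$ bits. Bob looks for a string with this hash that differs from $X'$ only at accepted samples, and at no more than $L/d^2$ of them. He aborts if there is none.
5. *Privacy amplification.* Using a fresh two-universal function, they hash Alice's string and Bob's corrected string to $\lfloor hL/8\rfloor$ bits.

**Theorem 5.3.** *For every $0<\varepsilon\le1$ there is a $C$ such that the following holds whenever $d=4^k\ge C$ and $p\ge C/d$. There is a $\gamma>0$, depending on $d,p,\varepsilon$, such that for all sufficiently large $n$ the protocol outputs at least $\gamma n$ key bits over $\mathcal N_p$, with error $2^{-\Omega(n)}$ against $\gamma n$-bounded attacks.*

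*Proof. Correctness.* On the honest channel, a uniformly chosen signal is accepted with probability
$$\tfrac18\big(2p/d+4(1-p)/d^2\big)\le3p/(4d).$$
It is accepted with unequal bits with probability at most $1/(4d^2)$. Apply Hoeffding's inequality, first to the $n$ signals and then to the sample. Except with exponentially small probability, Step 3 is passed and $X$ is among Bob's candidates.

Whenever Step 3 is passed, Bob has at most $2^{(pL/d)H_{\rm bin}(1/(pd))}$ candidates, where $H_{\rm bin}$ is the binary entropy. This is at most $2^{hL/16}$ if $C$ is large enough in terms of $\varepsilon$. So under any attack, a wrong candidate has the right hash with probability $O(2^{-hL/16})$.

*Independent signals.* We pass to the equivalent version of Step 1 in which Alice measures halves of maximally entangled pairs. Let $W_i$ consist of the label, the pair and both outcomes at position $i$. Let $\mathcal Q$ be the set of laws of $W_i$ that arise from states on $\mathbb C^d\otimes\mathbb C^d$. It is convex, and the maximally mixed state gives a law of full support.

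Consider first the experiment in Lemma 5.2, in which each $Q_i$ comes from a state $\psi^{(i)}$. Let $\bar\psi$ be the average of these states. The honest state satisfies
$$\operatorname{tr}\psi_p\Delta\le2p,\qquad\operatorname{tr}\psi_p\hat G\ge(p\varepsilon/d)\operatorname{tr}G^2=p\varepsilon m .$$
The function $(a,b)\mapsto a^4/b^3$ is convex on the positive quadrant, so we may average Lemma 5.1 over $i$. After removing the terms $x=y$, the resulting bound at $\bar\psi=\psi_p$ is at least $\varepsilon^4pd/144-2p$.

The measurement $\mathsf M\otimes\mathsf M$ is informationally complete. By continuity, for large $C$ we can therefore choose $\eta>0$ such that
$$\mathbb E_i\sum_{x\ne y}\min\big(\pi^{(i)}_x,\pi^{(i)}_y\big)\ge\varepsilon^4pd/200\tag{5}$$
whenever the outcome law of $\bar\psi$ is $2\eta$-close to the honest one.

If that law is not $2\eta$-close, Step 3 is passed with probability $2^{-\Omega(L)}$. Suppose that it is. At a key sample with position $i$ and pair $(x,y)$, acceptance with Alice's outcome $x$ has probability at least $\pi_x^{(i)}/4$, and likewise for $y$. By (5), any guess of Alice's bit from the public data of a sample, including its position, fails with probability at least
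$$\frac18\cdot\frac{\varepsilon^4pd}{200d^2}=h .$$
The samples are independent, so all of $X$ can be guessed with probability at most $(1-h)^L\le2^{-hL}$.

*General attacks.* Fix a value $z$ of Eve's classical register, and let $\Pi$ denote the public data of Step 2. Let $\Omega_z$ be the set of samples that pass Step 3 and whose string $X$ has probability greater than $2^{-hL/2}$ given $\Pi$ and $Z=z$, in the actual attack.

For each value of $\Pi$ there are at most $2^{hL/2}$ such strings. By the previous paragraphs, $\Omega_z$ has probability at most $2^{-gL}$ in every independent experiment, for a constant $g>0$ and large $L$.

Given $Z=z$ and the data at any other positions, position $i$ is in some quantum state. So Lemma 5.2 applies. It fixes $C'$ and gives $\Pr[\Omega_z\mid Z=z]\le2^{-g'L}$.

For the analysis, replace $X$ by a fresh uniform string whenever Step 3 fails. The hypothesis of Theorem 2.1 then holds with $U=(\Pi,Z)$, $k=hL/2$ and $\delta=2^{-g'L}$. We may add the independent description of the first hash function to $U$. We count the first hash value and Bob's abort flag as at most $hL/8+1$ further qubits of Eve's memory.

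If Eve has stored at most $hL/8$ qubits, the key is within distance $O(2^{-hL/16})+2\cdot2^{-g'L}$ of uniform. Any $\gamma<h/(8C')$ therefore works. ∎

For $p\le1/(d+1)$, the depolarizing step breaks entanglement [3]. Eve can then implement $\mathcal N_p$ by measuring and resending, with no quantum memory, and no key is possible [4]. This completes the table in Sect. 1.

In particular, for large $d$ and $C/d\le p\le d^{-3/4}/10$, the channel $\mathcal N_p$ has zero two-way secret-key capacity, yet an eavesdropper needs quantum memory linear in $n$ to break the protocol above.

## 6 Open Problems

We have treated the two ends of the scale: a small linear memory and an unlimited one. It would be interesting to find the noise threshold of $\mathcal N_p$ as a function of the number of qubits that Eve stores per signal.

We also do not know the smallest dimension in which the two models differ. Finally, one may ask whether a channel with zero secret-key capacity can support oblivious transfer in the bounded-quantum-storage model when the dishonest player controls the channel.

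## A Proofs

### A.1 Proof of Lemma 2.2 (Fingerprints)

Summing over $x_1$ gives $\sum_x|f_x\rangle\langle f_x|=m\mathbb 1$, and hence $G^2=mG$.

For $x\ne y$, we have $mG_{xy}=\sum_t(-1)^{\mathrm{Tr}(at+bt^3)}$ with $(a,b)\ne(0,0)$. This vanishes if $b=0$. Otherwise its square is at most
$$\sum_u\Big|\sum_t(-1)^{\mathrm{Tr}(b(t^2u+tu^2))}\Big| .$$
The inner sum vanishes unless $bu=b^2u^4$, an equation with at most four solutions. So $(mG_{xy})^2\le4m$.

In $\sum_x|\langle f_x|\phi\rangle|^4$, only quadruples with $\sum t_i=\sum t_i^3=0$ survive, each with coefficient $d/m^2=1$. Put $u=t_1+t_2=t_3+t_4$. The cubic condition reads $u\,t_1t_2=u\,t_3t_4$, so either $u=0$ or $\{t_1,t_2\}=\{t_3,t_4\}$. Each of the three resulting pairings contributes at most $1$ in absolute value. ∎

### A.2 Proof of Inequalities (3) and (4) (The Certificate)

Let $\langle K,K'\rangle=\tau(K^\dagger K')$, with norm $\|\cdot\|$. We write $\lesssim$ for inequality up to an absolute constant, and we assume $\theta\le\frac12$. For $v=(K_{xy})$ put
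$$Z_y=\sum_xw_xK_{xy},\qquad Y_x=\sum_yK_{xy}w_y,\qquad Z_*=\sum_{x,y}w_xK_{xy}w_y .$$
Expanding $R$ and $S$ gives
$$\Xi(v)=\sum_{x,y}\Big\|\sqrt{\nu'_x\nu'_y}\,K_{xy}\Big\|^2+\theta\sum_y\Big\|\sqrt{\nu'_y}\,Z_y\Big\|^2+\theta\sum_x\Big\|\sqrt{\nu'_x}\,Y_x\Big\|^2+\theta^2\|Z_*\|^2.\tag{6}$$
Define
$$T_0=\sum_{x,y}\|\sqrt{\nu_x\nu_y}K_{xy}\|^2,\qquad T=T_0+\sum_y\|\sqrt{\nu_y}Z_y\|^2+\sum_x\|\sqrt{\nu_x}Y_x\|^2+\theta\|Z_*\|^2 .$$
Since $\nu'_x\ge(1-\theta)\nu_x$, we have
$$T_0\le\Xi(v)/(1-\theta)^2,\qquad\theta T\lesssim\Xi(v).\tag{7}$$

A *monomial* is a word in the $U_x$ and their adjoints, multiplied by a scalar function of $(r,s)$. Monomials of different charges are orthogonal. We repeatedly use Bessel's inequality in the following form. If a family of monomials has squared norms at most $c$, and each charge occurs at most twice, then their squared inner products with any $K$ sum to at most $2c\|K\|^2$.

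The form $\Theta$ is a sum over the blocks of $\kappa$. Consider a block with state $\sigma$ and map $N$. Polarizing $\|\sigma^{-1/2}N(K)|a,\bar b\rangle\|^2$ shows that its contribution is
$$\sum_{y,j}\langle\zeta_{jy}|\sigma^{-1}|\zeta_{yj}\rangle,\qquad\zeta_{yj}=\sum_xN(K_{xy})|x,j\rangle .\tag{8}$$
The order of the indices is reversed because $b$ enters conjugated.

**The blocks of type I.** Fix $r$, and use $\tau_r$ in place of $\tau$ throughout this part. Rescale $K_{xy}\to\sqrt{\nu_x\nu_y}K_{xy}$ and $w_x\to w_x/\sqrt{\nu_x}$. This lets us assume that $\nu_x=1$, $\sigma=\frac12\mathbb 1$, and each $w_x$ is a contraction.

The coordinates of $\zeta_{yj}$ are $\zeta_{yj}(u,t)=[t=j]\varphi_{uy}+\xi_{yj}(u,t)$, where
$$\varphi_{uy}=\tfrac12\tau_r(K_{uy})+\theta\langle w_u,Z_y-w_uK_{uy}\rangle,$$
$$\xi_{yj}(u,t)=[t\ne j]\Big(\theta\langle w_jw_t^\dagger,K_{uy}\rangle+\theta^2[t\ne u]\Big\langle w_uw_jw_t^\dagger,\sum_{x\notin\{u,j\}}w_xK_{xy}\Big\rangle\Big).$$
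So (8) equals
$$2\sum_{u,y}|\varphi_{uy}|^2+4\operatorname{Re}\sum_{u,y}\bar\varphi_{uy}\chi_{uy}+2\sum_{y,j}\langle\xi_{jy}|\xi_{yj}\rangle,$$
where
$$\chi_{uy}=\sum_j\xi_{jy}(u,j)=\theta\langle w_y,Y_u-K_{uy}w_y\rangle+\theta^2\Big\langle w_uw_y,\sum_{x,j\notin\{u,y\}}w_xK_{xj}w_j\Big\rangle .$$

We claim that each of
$$\sum_{u,y}\big|\varphi_{uy}-\tfrac12\tau_r(K_{uy})\big|^2,\qquad\sum_{y,j}\|\xi_{yj}\|^2,\qquad\sum_{u,y}|\chi_{uy}|^2$$
is $O(\theta^2T)$. For the terms with coefficient $\theta$, this is immediate from Bessel's inequality. Two terms with coefficient $\theta^2$ remain.

- In $\xi$, the inner sum is $Z_y-w_uK_{uy}-[j\ne u]w_jK_{jy}$. Each charge occurs at most twice among the monomials $w_uw_jw_t^\dagger$ with $t\notin\{u,j\}$. Apply Bessel's inequality to the three summands, fixing $y$, $(u,y)$ and $(j,y)$, respectively.
- In $\chi$, the inner sum is
$$Z_*-\sum_{x\in\{u,y\}}w_xY_x-\sum_{j\in\{u,y\}}Z_jw_j+\sum_{x,j\in\{u,y\}}w_xK_{xj}w_j .$$
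Each charge occurs at most twice among the $w_uw_y$. Apply Bessel's inequality to each summand, fixing those of $u,y$ on which it depends. The summand $Z_*$ contributes $O(\theta^4\|Z_*\|^2)=O(\theta^3T)$.

The block therefore contributes $\frac12\sum|\tau_r(K_{xy})|^2+O(\theta\sqrt{T_0T}+\theta^2T)$, and the first term lies between $0$ and $T_0/2$. Average over $r$ and use Cauchy–Schwarz and (7). The blocks of type I contribute in total at most $(\frac12+O(\sqrt\theta))\,\Xi(v)$ in absolute value.

**The block of type II, on the kernel of $\Delta$.** We return to $\tau$ and the unscaled variables, and assume that $v$ is centered. Put $\mu_{uyj}=\frac12\tau(\nu_u\nu_jK_{uy})$, so that $\mu_{uyy}=0$. On the kernel of $\Delta$ we have $\sigma_*=2$, and for $u\ne t$,
$$\zeta_{yj}(u,t)=[t=j]\mu_{uyj}+\theta^2[j\notin\{u,t\}]\,\langle w_uw_jw_t^\dagger,w_jK_{jy}\rangle .$$

In (8), the first summand paired with itself gives zero, by centering. The second summand paired with itself gives $O(\theta^4T)$, because monomials with three distinct indices have norm one. The cross term is
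$$\theta^2\operatorname{Re}\sum_{u,y,j\ \rm distinct}\bar\mu_{uyj}\,h_{uyj},\qquad h_{uyj}=\langle w_uw_y,w_yK_{yj}w_j\rangle .$$
To bound it, split
$$\mu_{uyj}=\tau(\nu_uK_{uy})+\mu'_{uyj},\qquad\mu'_{uyj}=\tfrac12\tau\big(\nu_u(r_j-1)K_{uy}\big).$$

- For the first part, $\sum_{u,y}|\tau(\nu_uK_{uy})|^2\le2T_0$. Also,
$$\sum_{j\notin\{u,y\}}h_{uyj}=\langle w_uw_y,\;w_yY_y-w_yK_{yu}w_u-w_yK_{yy}w_y\rangle .$$
By Bessel's inequality, the squares of these sums add up to $O(T)$ over $u\ne y$.
- For the second part, the functions $\sqrt{\nu_u}(r_j-1)$ with $j\ne u$ are orthogonal, with squared norm at most $2\ell$. Hence $\sum|\mu'_{uyj}|^2\lesssim\ell T_0$. In $h_{uyj}$ we may replace $w_uw_y$ by $[r_j\ne0]w_uw_y$, whose squared norm is $1/\ell$. Hence $\sum|h_{uyj}|^2\le T_0/\ell$.

By Cauchy–Schwarz, the cross term is $O(\theta^2T)$.

**The block of type II, on the range of $\Delta$.** Write $M=M_{\varepsilon'}$, so that $\sigma_*=\Lambda M$ by (2). From $G^2=mG$ we get
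$$M^{-1}=\frac{\mathbb 1-\lambda G}{1-\varepsilon'},\qquad\lambda=\frac{\varepsilon'}{1-\varepsilon'+\varepsilon'm}\le\min(\varepsilon',1/m).$$
This has the following consequences, where $y\ne j$ and we use $\ell\le m$:
$$\|M^{-1}\|\le2,\quad|\Lambda M_{yj}|+|\Lambda(M^{-1})_{yj}|\le3\theta^2,\quad(M^{-1})_{yy}-1\le4\theta^2,\quad\|\lambda G|j\rangle\|^2\le1/\ell .\tag{9}$$

Since $w_uw_jw_u^\dagger=r_us_{uj}w_j$ for $u\ne j$, the coordinates of $\zeta_{yj}$ in this subspace are
$$\zeta_{yj}(u,u)=[u=j]\mu_{jyj}+\theta^2[u\ne j]\,\langle r_us_{uj}w_j,Z_y-w_uK_{uy}\rangle .$$
Define $z_{yj}=\langle w_j,Z_y\rangle$ and $g_{yj}=\mu_{jyj}/\Lambda-z_{yj}$, and let
$$\eta_{yj}(u)=[u\ne j]\Big(\langle(r_us_{uj}-\beta_{uj})w_j,Z_y\rangle-\langle r_us_{uj}w_j,w_uK_{uy}\rangle\Big).$$
By (2), the component of $\zeta_{yj}$ in the range of $\Delta$ is
$$\Lambda z_{yj}M|j\rangle+\Lambda g_{yj}|j\rangle+\theta^2\eta_{yj}.\tag{10}$$
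We need four estimates.

(a) $\sum_{y,j}|z_{yj}|^2\le T$ and $\sum_y|z_{yy}|^2\le T/\ell$. The first is Bessel's inequality. The second follows from $z_{yy}=\langle[r_y\ne0]U_y,\sqrt{r_y}Z_y\rangle$.

(b) $\sum_{y,j}|g_{yj}|^2\lesssim T$. Indeed, $\mathbb E\nu_j^3=\ell^2+3\ell+4\le4\Lambda^2$, so $|\mu_{jyj}|\le\Lambda\|\sqrt{\nu_j}K_{jy}\|$.

(c) $\sum_{y,j}\|\eta_{yj}\|^2\lesssim\ell T$. The elements $(r_us_{uj}-\beta_{uj})w_j$ with $u\ne j$ have squared norm at most $\ell$ and are pairwise orthogonal. Orthogonality holds by charge for different $j$, and by independence for different $u$. For fixed $u$, the elements $r_us_{uj}w_j$ are orthogonal with squared norm $\ell$.

(d) $\sum_{y\ne j}|\eta_{jy}(j)|^2\lesssim T$. To see this, write
$$\eta_{jy}(j)=\big\langle\sqrt{r_j}s_{jy}w_y,\ \sqrt{r_j}(Z_j-w_jK_{jj})\big\rangle-\beta_{jy}\langle w_y,Z_j\rangle .$$
For fixed $j$, the elements $\sqrt{r_j}s_{jy}w_y$ with $y\ne j$ are orthonormal, and so are the $w_y$.

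Now insert (10) into (8). For $y=j$, centering gives $g_{yy}=-z_{yy}$, so (10) becomes $\Lambda z_{yy}(M-\mathbb 1)|y\rangle+\theta^2\eta_{yy}$. The diagonal entries of $(M-\mathbb 1)M^{-1}(M-\mathbb 1)$ are $(M^{-1})_{yy}-1$. Since $\ell/2\le\Lambda\le2\ell$, these terms contribute at most
$$\sum_y\big(8\theta^2\Lambda|z_{yy}|^2+4\theta^4\|\eta_{yy}\|^2/\Lambda\big)=O(\theta^2T),$$
by (9), (a) and (c).

For $y\ne j$, the pairing of the $z$-term with the $g$-term vanishes because $\langle y|j\rangle=0$. Up to complex conjugation and exchange of $y$ and $j$, the remaining pairings are as follows.

| Pairing | Bounded using |
|---|---|
| $\Lambda M_{yj}\,\bar z_{jy}z_{yj}$ | (9), (a) |
| $\Lambda(M^{-1})_{yj}\,\bar g_{jy}g_{yj}$ | (9), (b) |
| $\theta^2\,\overline{\eta_{jy}(j)}\,z_{yj}$ | (a), (d) |
| $\theta^2(1-\varepsilon')^{-1}\,\overline{\eta_{jy}(j)}\,g_{yj}$ | (b), (d) |
| $-\theta^2(1-\varepsilon')^{-1}\langle\eta_{jy}\vert\lambda G\vert j\rangle\,g_{yj}$ | (9), (b), (c) |
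| $\theta^4\langle\eta_{jy}\vert M^{-1}\vert\eta_{yj}\rangle/\Lambda$ | (9), (c) |

By Cauchy–Schwarz, each row sums to $O(\theta^2T)$. The whole block of type II thus contributes $O(\theta^2T)=O(\theta)\,\Xi(v)$. Together with the blocks of type I, this proves (3).

**Proof of (4).** Let $W=\sum_{x,y}|c_{xy}|^2\,\mathbb E\nu_x\nu_y$. By (6), $\Xi(c\otimes1)\ge(1-\theta)^2W$.

By orthogonality of charges, the last three terms of (6), evaluated at $c\otimes1$, total $O(\theta)W$. They are positive forms, so their contribution to $\Xi(c\otimes1,v)$ is $O(\sqrt{\theta W\,\Xi(v)})$.

Since $v$ is centered, the first term of (6) contributes
$$\sum_{x,y}\bar c_{xy}\,\tau\big((\nu'_x\nu'_y-\nu_x\nu_y)K_{xy}\big),$$
which is at most $2\theta\sqrt{WT_0}$ in absolute value. With (7), this proves (4). ∎

### A.3 Proof of Lemma 5.2 (Sampling)

Let $Q_*\in\mathcal Q$ have all its probabilities at least $w_0>0$. Choose $\eta\in(0,1)$ with $-\log(1-\eta)\le g/32$, and put
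$$b=-\log(\eta w_0),\qquad k=\lfloor4b/g\rfloor+1,\qquad C'=32bk/g .$$
Draw $kL$ independent uniform indices $i_t$, divided into $k$ consecutive blocks of length $L$. Given $W_1,\dots,W_n$, the blocks are independent and identically distributed. By Jensen's inequality, all $k$ blocks lie in $\Omega$ with probability at least $\Pr[\Omega]^k$. It suffices to show that this event has probability $2^{-\Omega(L)}$.

Let $\mathcal F_t$ denote the indices and values seen up to time $t$. If $i$ has not yet been seen, set
$$q_{t,i}=(1-\eta)\operatorname{Law}(W_i\mid\mathcal F_t)+\eta Q_* ,$$
and otherwise set $q_{t,i}=Q_*$. These distributions lie in $\mathcal Q$, and
$$\Psi_t=\frac1n\sum_i\log q_{t,i}(W_i)\in[-b,0].$$
Let $\pi_t$ be the true conditional probability of the value seen at time $t$, given $\mathcal F_{t-1}$ and $i_t$.

Fix a block, and fix a time $s$ that precedes its first draw. Each of the following statements fails with probability $2^{-\Omega(L)}$. All sums run over the block.

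1. $\sum_t\log\pi_t\le\sum_t\Psi_{t-1}+gL/8$.

   Indeed, $\log\pi_t$ is at most $\log q_{t-1,i_t}(W_{i_t})+g/32+b\,[i_t\text{ was seen before}]$. This variable is bounded. Given all the $W_i$ and the earlier indices, its mean is at most $\Psi_{t-1}+g/32+bkL/n\le\Psi_{t-1}+g/16$. Apply Azuma's inequality.

2. $\sum_t\log q_{s,i_t}(W_{i_t})\ge L\Psi_s-gL/8$.

   This is Hoeffding's inequality, given all the $W_i$ and the earlier indices.

3. If the block lies in $\Omega$, then $\sum_t\log\pi_t\ge\sum_t\log q_{s,i_t}(W_{i_t})+gL/2$.

   To see this, condition on everything seen before the block. The outcomes that violate the statement have total probability at most $2^{gL/2}$ times the probability of $\Omega$ in the independent experiment with $Q_i=q_{s,i}$. By hypothesis, this is at most $2^{-gL/2}$.

By a union bound, all three statements hold for all blocks and all $s$, except with probability $2^{-\Omega(L)}$. When they hold, every block that lies in $\Omega$ contains a time $t$ with $\Psi_{t-1}\ge\max_s\Psi_s+g/4$, where the maximum is over the times preceding the block.

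If all $k$ blocks lay in $\Omega$, the running maximum of $\Psi$ would therefore rise by at least $kg/4>b$. This is impossible, since $\Psi_t\in[-b,0]$. ∎
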